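# A short proof of corrected convergence rates for penalized splines with informative observation times

Claude

*Autonomous unpublished manuscript*

## Abstract

Weaver, Xiao and Lu (2023) stated $L_2$ convergence rates for subject-weighted penalized spline estimators of the mean and covariance functions when a frailty links the outcomes to the observation times. We obtain both rates from one elementary argument, treating the mean as known in covariance estimation, as they do. Counterexamples show that the printed statements need two provisos. First, the subjects who have too few observations to enter the fit must not shift the target. This condition is necessary, and it is automatic when there are no such subjects. Second, either the smoothing parameter must not be exponentially small, or the expectation must be restricted to a design event that almost surely holds in all large samples. With these provisos, both rates hold almost surely under the original assumptions, and the restriction on the number of knots can be relaxed.

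**Keywords:** functional data analysis; informative observation times; penalized splines; rates of convergence

## 1 | INTRODUCTION

In many longitudinal studies, how often a subject is seen depends on the outcome being measured. Shared frailty models describe this dependence (Liang et al., 2009). Under such a model, a fit that weights all observations equally leans toward the subjects who are seen most often. Weaver et al. (2023), hereafter WXL, proposed giving each subject the same total weight in a penalized spline fit. Their Theorems 1 and 2 give rates of convergence for the resulting mean and covariance estimators.

WXL prove the first theorem by adapting Theorem 3.3 of Xiao (2020), after re-establishing three of its lemmas on the empirical distribution of the observation times. The second theorem has a separate proof. The underlying theory (Xiao, 2019) uses decay rates for the eigenvalues of the penalty matrix and maximum-norm bounds on inverse Gram matrices.

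Other approaches give different statements. Huang and Su (2021) developed a variational argument based on the eigenvalue asymptotics of a derivative penalty. It gives bounds in probability, with a larger shrinkage term when the penalty is light. Kalogridis and Van Aelst (2020) obtained bounds in probability for difference penalties with fixed univariate designs and independent errors. Sang et al. (2025) handled informative times by inverse intensity weighting, under a different model.

In this paper, we prove both theorems of WXL together. One matrix identity replaces the random inverse in the estimator by the deterministic matrix $R=(I+\lambda D)^{-1}$, where $D$ is the penalty. The variance is then controlled by a discrete Sobolev inequality in one variable, and the bivariate case follows from the inequality of arithmetic and geometric means. The proof uses no empirical distribution functions, no eigenvalue asymptotics and no maximum-norm bounds on inverse Gram matrices. It borrows no lemma from the penalized spline literature.

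The theorems cannot be proved word for word, because as printed they are false (Section 4). There are two reasons.

1. WXL allow a subject to have no observations, but they also use the identity $w_im_i=1$, which fails for such a subject. We prove their bounds whenever the limit of the estimator equals the intended target, and show that the bounds fail otherwise. The limit and the target agree whenever every subject enters the fit.
2. Their assumptions permit an arbitrarily small smoothing parameter $\lambda$, and rare designs can then dominate the expectation. Under their other assumptions, $\lambda\ge e^{-\sqrt n}$ is enough to prevent this. For smaller $\lambda$ we prove the bounds off those designs.

The individual tools are familiar. Exchanging an empirical inverse for a deterministic one is standard in ridge regression (e.g., Hsu et al., 2014). The shrinkage calculation is the classical one for smoothing splines (Wahba, 1990), and Lemma 2 is a discrete analogue of the reproducing kernel bounds in Eggermont and LaRiccia (2009). Small-ball bounds for inverse Gram matrices are developed by Mourtada (2022). Bias from informatively empty clusters is known in other settings (McGee et al., 2020).

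## 2 | METHODS

### 2.1 | Model specification

Subjects $i=1,2,\dots$ are independent and identically distributed. On $\mathcal T=[0,1]$, the outcome of subject $i$ is

$$Y_i(t)=\mu^*(t,Z_i)+X_i(t)+\epsilon_i(t),$$

where $Z_i\ge0$ is a frailty, $X_i$ is a centered random function and $\epsilon_i$ is white noise. Write $\mu(t)=\mathbb EY_i(t)$, and let $\sigma$ be the covariance function of the noise-free part. Thus $\sigma(s,t)=\operatorname{cov}\{Y_i(s),Y_i(t)\}$ for $s\ne t$.

The censoring time $C_i\in(0,1]$ is independent of $(Z_i,Y_i)$. Given $(Z_i,C_i,Y_i)$, the observation times $T_{i1},\dots,T_{im_i}$ form a Poisson process on $[0,C_i]$ with intensity $Z_i\lambda_0(t)$. Put $\Lambda_0(t)=\int_0^t\lambda_0$ and $Y_{ij}=Y_i(T_{ij})$. The proof uses only the features of this model listed in Assumption 1 below.

### 2.2 | Estimation of mean function

We use the basis of Eilers and Marx (1996). Let $\eta=1/(K-r+1)$, and let $B=(B_1,\dots,B_K)^{\mathsf T}$, where $B_k$ is the B-spline of order $r$ with knots $(k-r)\eta,\dots,k\eta$. Let $\Delta^q$ be the matrix of $q$th order differences, $q\ge1$, and set $P=K^{2q-1}(\Delta^q)^{\mathsf T}\Delta^q$. The estimator is $\hat\mu=B^{\mathsf T}\hat\theta$, where $\hat\theta$ minimizes

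$$\frac1n\sum_{i\le n:\,m_i\ge1}\frac1{m_i}\sum_{j=1}^{m_i}\{Y_{ij}-B^{\mathsf T}(T_{ij})\theta\}^2+\lambda\theta^{\mathsf T}P\theta. \tag{1}$$

WXL do not display the factor $K^{2q-1}$. It is the scaling of Xiao (2019), from which they take their bandwidth parameter; see also Antwi Boasiako and Staudenmayer (2022, Section 3.2). For an unscaled penalty, replace $\lambda$ by $\lambda K^{1-2q}$ in all assumptions and results.

### 2.3 | Estimation of covariance function

As in the theory of WXL, $\mu$ is taken as known here. Put $e_{ij}=Y_{ij}-\mu(T_{ij})$. The estimator is $\hat\sigma(s,t)=B^{\mathsf T}(s)\hat\Theta B(t)$, where $\hat\Theta$ minimizes

$$\frac1n\sum_{i\le n:\,m_i\ge2}\frac1{m_i(m_i-1)}\sum_{j\ne k}\{e_{ij}e_{ik}-B^{\mathsf T}(T_{ij})\Theta B(T_{ik})\}^2+\frac\lambda K\operatorname{vec}(\Theta)^{\mathsf T}(I\otimes P)\operatorname{vec}(\Theta) \tag{2}$$

over symmetric matrices $\Theta$. Ties in (1) or (2) may be broken arbitrarily.

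## 3 | THEORETICAL PROPERTIES

### 3.1 | Notation

Let $d=1$ refer to the mean and $d=2$ to the covariance. The response at a point $u=(t_1,\dots,t_d)\in\mathcal T^d$ is

$$V_i(u)=Y_i(t_1)\quad(d=1),\qquad V_i(u)=\prod_{j=1}^2\{Y_i(t_j)-\mu(t_j)\}\quad(d=2).$$

Define

$$\varrho_i(u)=\prod_{j=1}^d\frac{\lambda_0(t_j)I(t_j\le C_i)}{\Lambda_0(C_i)},\qquad \pi_i(u)=I(m_i\ge d)\varrho_i(u),\qquad f^o(u)=\frac{\mathbb E\{\pi_1(u)V_1(u)\}}{\mathbb E\pi_1(u)}. \tag{3}$$

We write $f^o$ as $\mu^o$ when $d=1$ and as $\sigma^o$ when $d=2$. Let $h=K^{-1}$ and $h_e=h\vee\lambda^{1/(2q)}$. The symbol $\mathbb E_0$ denotes expectation given all the counts $m_i$ and censoring times $C_i$. The symbols $\|\cdot\|_2$ and $\|\cdot\|_\infty$ denote the $L_2$ and supremum norms on $\mathcal T^d$. The orders $p,q,r$ are fixed positive integers, and $K$ and $\lambda$ are nonrandom.

### 3.2 | Asymptotic properties of mean function estimator

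The assumptions are stated for both values of $d$.

**Assumption 1.** (a) $C_i$ is independent of $Y_i$. Given $(m_i,C_i,Y_i)$, the observation times, listed in random order, are independent with density $\lambda_0(t)I(t\le C_i)/\Lambda_0(C_i)$. (b) $\lambda_0$ is positive and continuous on $\mathcal T$. (c) $\mathbb E\Lambda_0(C_1)^{-d}<\infty$ and $\mathbb P(C_1=1,m_1=dq)>0$.

**Assumption 2.** $\sup_u\mathbb EV_1(u)^2<\infty$.

**Assumption 3.** $K^d\log n=o(n)$. For some $\delta>0$ and all large $n$, $K\ge n^\delta$ and $0\le\lambda\le n^{-\delta}$.

**Assumption 4.** $\lambda>0$ and $\log(1/\lambda)=o(n/K^d)$.

Assumptions 1–3 follow from the hypotheses of the corresponding theorem of WXL:

- Assumption 1(a) is the order statistics property of the Poisson process, and 1(b) is their Assumption 3.
- Their Assumption 4 bounds the density $\mathbb E\varrho_1(u)$ above and below for $d=1,2$. Letting $u\downarrow0$ gives $\mathbb E\Lambda_0(C_1)^{-d}<\infty$. Letting $t\uparrow1$ gives $\mathbb P(C_1=1)>0$. Their Assumption 1 gives $\mathbb P(Z_1>0)>0$, and 1(c) follows.
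- For $d=1$, Assumption 2 follows from their Assumption 5 and the continuity of $\mu$. For $d=2$, it follows from their Assumption 7 and the Cauchy–Schwarz inequality.
- Assumption 3 is weaker than their Assumption 6, which requires $K^4\log n=o(n)$.

Assumption 4 is new. It holds whenever $\lambda$ is bounded below by a power of $n$. If $K^4\log n=o(n)$, it holds whenever $\lambda\ge e^{-\sqrt n}$.

**Theorem 1.** *Suppose that Assumptions 1–4 hold with $d=1$, and that $\mu\in\mathcal C^p(\mathcal T)$ with $q\le p\wedge r$.*

*(a) If $\mu^o=\mu$ almost everywhere, then*

$$\mathbb E_0\|\hat\mu-\mu\|_2^2=O(h^{2r})+o(h^{2p})+O(\lambda^2h_e^{-2q})+O(n^{-1}h_e^{-1})\quad a.s.$$

*(b) Whether or not $\mu^o=\mu$, we have $\mathbb E_0\|\hat\mu-\mu\|_2^2\to\|\mu^o-\mu\|_2^2$ a.s.*

*(c) Without Assumption 4, parts (a) and (b) hold with the squared error multiplied by $I(\Omega_n)$. The event $\Omega_n$ depends only on the observation times and, almost surely, occurs for all large $n$.*

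The bound in (a) is that of WXL. It tends to zero, so by (b) and (c) it cannot hold unless $\mu^o=\mu$.

The function $\mu^o$ is expression (4) of WXL, evaluated with $w_im_i=I(m_i\ge1)$. If $m_i\ge d$ almost surely, then $\pi_i=\varrho_i$ is independent of $V_i$, and hence $f^o=\mathbb EV_1$. In particular, $\mu^o=\mu$ whenever the normalization $\sum_iw_im_i=1$ used by WXL holds almost surely. One such model takes $Z_i>0$ and conditions the Poisson process, given $(Z_i,C_i,Y_i)$, to have at least $d$ points. Assumption 1 is unaffected by this change.

### 3.3 | Asymptotic properties of covariance function estimator

**Theorem 2.** *Suppose that Assumptions 1–4 hold with $d=2$, that $\mu$ is known, and that $\sigma\in\mathcal C^p(\mathcal T^2)$ with $q\le p\wedge r$. If $\sigma^o=\sigma$ almost everywhere, then*

$$\mathbb E_0\|\hat\sigma-\sigma\|_2^2=O(h^{2r})+o(h^{2p})+O(\lambda^2h_e^{-2q})+O(n^{-1}h_e^{-2})\quad a.s.$$

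*Parts (b) and (c) of Theorem 1 also hold, with $\sigma$ in place of $\mu$.*

WXL state this bound in probability, and their Assumption 8 is not needed here. If $p\le r$, the choices $K\asymp n^{1/(2p+d)}$ and $\lambda=h^{p+q}$ satisfy Assumptions 3 and 4. They reduce the bounds to $O(n^{-2p/(2p+d)})$, the optimal rate of Stone (1982). Both theorems are proved in the Appendix.

## 4 | COUNTEREXAMPLES

Both examples use the Poisson model with $C_i=1$, $\lambda_0=1$ and $K=\lceil n^{1/5}\rceil$. They satisfy Assumptions 1–8 of WXL.

### 4.1 | Subjects who do not enter the fit

Let $Y_i(t)=Z_i$, where $Z_i$ equals $1$ with probability $2/3$ and $4$ with probability $1/3$. Take $\lambda=1/n$. Then $(Z_i-2)^2=Z_i$, so $V_i=Z_i$ for both values of $d$, and $\mu=\sigma=2$. However, $\mathbb P(m_1\ge d\mid Z_1)$ is strictly increasing in $Z_1$, so

$$f^o=\mathbb E(Z_1\mid m_1\ge d)>2.$$

Numerically, $\mu^o\approx2.31$ and $\sigma^o\approx2.90$. By part (b) of the theorems, neither conditional risk tends to zero.

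### 4.2 | Very small smoothing parameters

Let $Z_i=1$, $r=2$ and $q=1$, and let $Y_i$ be standard Gaussian white noise. Then $\mu=\mu^o=0$ and $\sigma=\sigma^o=0$.

With probability tending to one, more than $(2K)^d$ of the first $n$ subjects have $m_i=d$. Fix such counts, and single out one of these subjects. With positive probability, the design points of the other subjects avoid the corner cell $[0,\eta]^d$ and determine every spline coefficient except the corner one. Indeed, it suffices to place $2^d$ generic points in each other cell and all remaining times beyond $\eta$.

Now let the chosen subject fall at $u$ in the corner cell. At $\lambda=0$ the fit interpolates its response, which has variance one and is independent of the other responses. Given the times, the corner coefficient therefore has variance at least $\prod_j(1-t_j/\eta)^{-2}$. This function is not integrable over the cell.

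By Fatou's lemma, the conditional risk tends to infinity as $\lambda\downarrow0$ with $n$ fixed. We can thus choose nonrandom $\lambda_n\in(0,1/n]$ such that, for all large $n$, the conditional risk exceeds one with probability at least $1/2$. So the unrestricted expectation requires some lower bound on $\lambda$.

## 5 | DISCUSSION

The informative times enter the proof through one average of independent random functions, whose expectation is proportional to the difference between $f^o$ and the target. This isolates the effect of subjects who do not enter the fit. Proposition 1 below also shows that, when $f^o\in\mathcal C^p$, the same rates hold for estimating $f^o$ itself.

We do not claim that Assumption 4 is sharp. Estimated means in (2), data-driven tuning and informative censoring are not treated. Our account of the proofs in WXL, and the counterexamples, refer to their main text; we did not have access to their Supporting Information.

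## APPENDIX | PROOFS

For vectors, $|\cdot|$ is the Euclidean norm. For matrices, $\|\cdot\|$ is the operator norm and $\preceq$ is the positive semidefinite order. We write $\lesssim$ for an inequality that holds up to a nonrandom constant for all large $n$. For random quantities it holds almost surely, beyond a threshold that may depend on the counts and censoring times.

### A.1 | A common form for the two estimators

Let $\mathbb A_i$ denote the average over the ordered $d$-tuples of distinct observation times of subject $i$, with $\mathbb A_i=0$ if $m_i<d$. Inside $\mathbb A_i$, the symbol $V$ means $V_i$. The average $\mathbb A=n^{-1}\sum_{i\le n}\mathbb A_i$ has total mass at most one. Assumption 1(a) gives

$$\mathbb E_0\mathbb A_i\,g(\cdot,V)=\int\pi_i(u)\,\mathbb E_0\,g\{u,V_i(u)\}\,du \tag{A1}$$

for integrable $g$. Put $b(u)=K^{d/2}B(t_1)\otimes\cdots\otimes B(t_d)$ and

$$D_1=KP=K^{2q}(\Delta^q)^{\mathsf T}\Delta^q,\qquad D_2=\tfrac12(D_1\otimes I+I\otimes D_1).$$

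Define

$$D=D_d,\qquad G=\mathbb A(bb^{\mathsf T}),\qquad H=G+\lambda D,\qquad R=(I+\lambda D)^{-1}.$$

Write the fitted function as $b^{\mathsf T}\gamma$. Then (1), and (2) on symmetric matrices, both equal $\mathbb A\{(V-b^{\mathsf T}\gamma)^2\}+\lambda\gamma^{\mathsf T}D\gamma$. For $d=2$ this expression is invariant under transposing the coefficient matrix, so a unique unconstrained minimizer is automatically symmetric. Hence, whenever $H$ is invertible, the estimator is

$$\hat f=b^{\mathsf T}\hat\gamma,\qquad \hat\gamma=H^{-1}\mathbb A(bV).$$

The $B_k$ are nonnegative, sum to one on $\mathcal T$, and satisfy $B_kB_l=0$ for $|k-l|\ge r$. On each knot interval, the $r$ active B-splines form a fixed basis of the polynomials of degree less than $r$, up to an affine change of variable. Each $B_k$ is active on between $1$ and $r$ intervals. It follows that

$$|b(u)|^2\le K^d,\qquad \|b^{\mathsf T}x\|_2\asymp|x|,\qquad \Big|\int bg\Big|\lesssim\|g\|_2, \tag{A2}$$

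where the last bound follows from the second by duality.

### A.2 | Two deterministic lemmas

The first lemma is the usual quasi-interpolation construction (de Boor, 2001). We include it to cover $p=q$ and $q=r$.

**Lemma 1.** *Let $q\le p\wedge r$.*

*(a) For $f\in\mathcal C^p(\mathcal T^d)$ there is a vector $\gamma$ with $\|f-b^{\mathsf T}\gamma\|_\infty=O(h^r)+o(h^p)$ and $\gamma^{\mathsf T}D\gamma=O(1)$.*

*(b) If $\theta_k$ is a polynomial in $k$ of degree less than $q$, then $B^{\mathsf T}\theta$ is a polynomial on $\mathcal T$ of degree less than $q$.*

*Proof.* Marsden's identity (de Boor, 2001, Chapter IX) states that, for $t\in\mathcal T$ and real $y$,

$$(t/\eta-y)^{r-1}=\sum_k\psi(k-y)B_k(t),\qquad \psi(z)=\prod_{j=1}^{r-1}(z-j).$$

Expand $\psi(z)=\sum_{a=0}^{r-1}\alpha_a(z-a)^{r-1}$ in this basis of shifted powers, and put $\theta_k(g)=\sum_a\alpha_a\,g\{(k-a)\eta\}$. The map $g\mapsto\sum_k\theta_k(g)B_k$ reproduces every $(t/\eta-y)^{r-1}$, and hence every polynomial of degree less than $r$.

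In particular, $g\mapsto\theta(g)$ sends the polynomials of degree less than $q$ injectively into the polynomial sequences of degree less than $q$. Both spaces have dimension $q$, so this map is onto. This proves (b).

For (a), extend $f$ to a $\mathcal C^p$ function on $\mathbb R^d$ (Hestenes, 1941). Apply the map in each variable to get coefficients $\theta$, and let $\gamma=K^{-d/2}\theta$. The value of the resulting spline at $u$ is a bounded linear combination of values of $f$ within $O(h)$ of $u$. Subtract the Taylor polynomial at $u$ of total degree $p\wedge(r-1)$, which is reproduced. The error is then $O(h^r)$ if $p\ge r$ and $o(h^p)$ if $p<r$, uniformly in $u$.

Each $q$th difference of $\theta$ in one index is a fixed combination of $q$th differences of $f$ with step $\eta$, so it is $O(h^q)$. Therefore $\gamma^{\mathsf T}D\gamma\lesssim K^{2q}h^{2q}=1$. ∎

**Lemma 2.** *Under Assumption 3, $\sup_u|Rb(u)|^2\lesssim h_e^{-d}$.*

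*Proof.* Let $R_1=(I+\lambda D_1)^{-1}$. We first show that, for $x\in\mathbb R^K$,

$$\max_kx_k^2\lesssim(Kh_e)^{-1}x^{\mathsf T}R_1^{-1}x. \tag{A3}$$

Let $L=\lfloor K\lambda^{1/(2q)}\rfloor$. If $L=0$, then $Kh_e=1$ and (A3) is immediate. Otherwise $L\ge Kh_e/2$. Since $L=o(K)$, we may assume $k+qL\le K$, reversing the order of the coordinates if necessary. For $1\le l\le L$, telescoping gives

$$\sum_{a=0}^q(-1)^{q-a}\binom qa x_{k+al}=\sum_{j_1,\dots,j_q=0}^{l-1}(\Delta^qx)_{k+j_1+\cdots+j_q}.$$

The right side has $l^q$ terms, and each index occurs at most $l^{q-1}$ times. Its square is thus at most $l^{2q-1}|\Delta^qx|^2$. Solving for $x_k$ and averaging over $l$ yields

$$x_k^2\lesssim L^{-1}\big(|x|^2+L^{2q}|\Delta^qx|^2\big)\le L^{-1}x^{\mathsf T}R_1^{-1}x,$$

which proves (A3).

Now take $x=R_1B(t)$. Both $B^{\mathsf T}(t)x$ and $x^{\mathsf T}R_1^{-1}x$ equal $B^{\mathsf T}(t)R_1B(t)$, and $|B^{\mathsf T}(t)x|\le\max_k|x_k|$. Hence $KB^{\mathsf T}(t)R_1B(t)\lesssim h_e^{-1}$.

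Finally, $R^2\preceq R_1^{\otimes d}$. For $d=1$ this holds because $0\preceq R_1\preceq I$. For $d=2$, in a product eigenbasis, it is the inequality $\{1+(y+z)/2\}^2\ge(1+y)(1+z)$. Therefore

$$|Rb(u)|^2\le\prod_{j=1}^dKB^{\mathsf T}(t_j)R_1B(t_j)\lesssim h_e^{-d}.\qquad∎$$

### A.3 | The design

Let $\mathbb E_i$ and $\mathbb P_i$ be conditional on all the counts and censoring times and, in addition, on all the variables of subject $i$. This extra conditioning lets us work with only two moments of the response. Part (b) of the next lemma is used only to remove the indicator of $\Omega_n$.

**Lemma 3.** *Let Assumptions 1 and 3 hold, with $q\le r$. There are constants $c,c_1,c_2>0$ such that, with $\Omega_n=\{c_1I\preceq G\preceq c_2I\}$, the following hold uniformly in $1\le i\le n$.*

*(a) $\mathbb P_i(\Omega_n^c)\lesssim\exp(-cn/K^d)$.*

*(b) If $\lambda>0$, then $\mathbb E_i\|H^{-1}\|^4\lesssim n^{8q+4}\lambda^{-4}$.*

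*Proof.* (a) Uniformly in $u$,

$$I(C_j=1,m_j=dq)\lesssim\pi_j(u)\lesssim\Lambda_0(C_j)^{-d}.$$

By the strong law, $\bar\pi=n^{-1}\sum_j\pi_j$ eventually lies between two positive constants. Since $\mathbb E_0G=\int bb^{\mathsf T}\bar\pi$, (A2) lets us choose $c_1,c_2$ such that eventually

$$2c_1I\preceq\mathbb E_0G\preceq(c_2-c_1)I.$$

The symmetric matrix $G-\mathbb E_0G$ has fewer than $(2r)^d$ nonzero entries in each row. On $\Omega_n^c$, one of its entries therefore exceeds $c_1(2r)^{-d}$ in absolute value.

Each entry of $nG$ is a sum of $n$ conditionally independent variables in $[0,K^d]$. Their conditional means sum to at most $c_2n$, so their conditional variances sum to at most $c_2nK^d$. Subject $i$ contributes at most $K^d=o(n)$. To the other terms apply Bernstein's inequality: a sum of independent centered variables bounded by $M$, with total variance at most $v$, exceeds $z$ in absolute value with probability at most $2\exp\{-z^2/(2v+2Mz/3)\}$. With $z$ a constant multiple of $n$, this bounds the probability for each entry by $2\exp(-c'n/K^d)$. A union bound proves (a), because $\log n=o(n/K^d)$.

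(b) For $x\in\mathbb R^K$, let $\Pi x$ be the polynomial sequence of degree less than $q$ that agrees with $x$ in its first $q$ coordinates. The vector $x-\Pi x$ is recovered from $\Delta^qx$ by $q$ cumulative summations, each of norm at most $K$. Thus $|x-\Pi x|^2\le x^{\mathsf T}D_1x$ and $\|\Pi\|\lesssim K^q$.

Now let $x\in\mathbb R^{K^d}$ and $y=\Pi^{\otimes d}x$. For $d=2$, use $I-\Pi\otimes\Pi=(I-\Pi)\otimes I+\Pi\otimes(I-\Pi)$. In both dimensions we get

$$|x-y|^2\lesssim K^{2q}x^{\mathsf T}Dx.$$

By Lemma 1(b), $b^{\mathsf T}y$ is a polynomial of degree less than $q$ in each variable.

Take a subject $j\le n$ with $C_j=1$ and $m_j=dq$. Let $g_j$ be the smallest gap between its times, with $g_j=1$ if $dq=1$. Split its times into $d$ groups of size $q$, and let $\Gamma$ be the product of these groups. Every point of $\Gamma$ is a design point, so $\max_\Gamma|b^{\mathsf T}x|^2\lesssim n\,x^{\mathsf T}Gx$. Lagrange interpolation on $\Gamma$ and (A2) give

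$$|y|^2\lesssim\|b^{\mathsf T}y\|_\infty^2\lesssim g_j^{-2dq}\max_\Gamma|b^{\mathsf T}y|^2\lesssim g_j^{-2dq}\big(n\,x^{\mathsf T}Gx+K^d|x-y|^2\big).$$

Since $K^d\le n$ and $\lambda\le1$, it follows that $|x|^2\lesssim g_j^{-2dq}n^{2q+1}\lambda^{-1}x^{\mathsf T}Hx$. That is,

$$\|H^{-1}\|\lesssim g_j^{-2dq}n^{2q+1}\lambda^{-1}.$$

Almost surely, for large $n$ there are $8dq+1$ such subjects other than $i$. Their times are independent with a bounded density, so the largest of their gaps, $g$, satisfies $\mathbb P_i(g\le z)\lesssim z^{8dq+1}$. Hence $\mathbb E_i\,g^{-8dq}\lesssim1$, and (b) follows. ∎

### A.4 | The risk bound

**Proposition 1.** *Let Assumptions 1–3 hold, and let $f$ be any function in $\mathcal C^p(\mathcal T^d)$, with $q\le p\wedge r$. Almost surely,*

$$\mathbb E_0\{\|\hat f-f\|_2^2I(\Omega_n)\}\le c_0\|f^o-f\|_2^2+O(h^{2r})+o(h^{2p})+O(\lambda^2h_e^{-2q})+O(n^{-1}h_e^{-d}),$$

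*where $c_0$ does not depend on $f$. If Assumption 4 also holds, then $\mathbb E_0\{\|\hat f-f\|_2^2I(\Omega_n^c)\}=o(n^{-1})$ almost surely.*

*Proof.* **Step 1: removing the random inverse.** Since $R^{-1}-H=I-G$,

$$H^{-1}=\{I+H^{-1}(I-G)\}R.$$

On $\Omega_n$ the factor in braces has norm at most $1+(1+c_2)/c_1$. Take $\gamma$ from Lemma 1, and put $a=f-b^{\mathsf T}\gamma$ and $S=\mathbb A\{b(V-f)\}$. The normal equations read

$$H(\hat\gamma-\gamma)=S+\mathbb A(ba)-\lambda D\gamma.$$

By the Cauchy–Schwarz inequality, $|\mathbb A(ba)|\le\|G\|^{1/2}\|a\|_\infty$. Using (A2) and $\|R\|\le1$, we obtain on $\Omega_n$

$$\|\hat f-f\|_2^2\lesssim\|a\|_\infty^2+|\lambda RD\gamma|^2+|RS|^2. \tag{A4}$$

**Step 2: approximation and shrinkage.** Lemma 1 gives $\|a\|_\infty^2=O(h^{2r})+o(h^{2p})$. The spectrum of $D$ lies in $[0,(2K)^{2q}]$, so

$$|\lambda RD\gamma|^2\le\gamma^{\mathsf T}D\gamma\max_{0\le z\le(2K)^{2q}}\frac{\lambda^2z}{(1+\lambda z)^2}\lesssim\lambda\wedge(\lambda^2K^{2q})=\lambda^2h_e^{-2q}.$$

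**Step 3: the random term.** Let $W_i=\mathbb A_i(V^2)$. The density $\varrho_i$ dominates $\pi_i$ and is independent of $V_i$, so (A1) gives $\mathbb EW_i\le\sup_u\mathbb EV_1(u)^2$. The variables $\mathbb E_0W_i$ are independent and identically distributed, and the strong law gives

$$n^{-1}\sum_{i\le n}\mathbb E_0W_i\lesssim1. \tag{A5}$$

Conditional independence of the subjects, Jensen's inequality and Lemma 2 now yield

$$\mathbb E_0|RS|^2\le|\mathbb E_0S|^2+\frac{\sup_u|Rb(u)|^2}{n^2}\sum_{i\le n}\mathbb E_0\mathbb A_i\{(V-f)^2\}=|\mathbb E_0S|^2+O(n^{-1}h_e^{-d}).$$

The vector $\mathbb E_0S$ need not vanish, because the counts are informative. By (A1),

$$\mathbb E_0S=\int b\,\bar\beta,\qquad \bar\beta=n^{-1}\sum_{i\le n}\beta_i,\qquad \beta_i(u)=\pi_i(u)\,\mathbb E_0\{V_i(u)-f(u)\}.$$

The $\beta_i$ are independent and identically distributed elements of $L_2(\mathcal T^d)$, and they do not depend on $n$. By (3), their mean is $(\mathbb E\pi_1)(f^o-f)$, and $\mathbb E\pi_1$ is bounded. Moreover,

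$$\mathbb E\|\beta_1\|_2^2\le\int\mathbb E\{\varrho_1(u)^2\}\,\mathbb E\{V_1(u)-f(u)\}^2\,du\lesssim\mathbb E\Lambda_0(C_1)^{-d}<\infty.$$

The partial sums of $\sum_i(\beta_i-\mathbb E\beta_i)/\{\sqrt i\log(i+1)\}$ thus form a Hilbert-space martingale with bounded second moments, so they converge almost surely. Kronecker's lemma gives $\|\bar\beta-\mathbb E\beta_1\|_2^2=o(n^{-1}\log^2n)$. This is $o(n^{-1}h_e^{-d})$, since $h_e^{-1}\ge n^{\delta/(2q)}$. By (A2),

$$|\mathbb E_0S|^2\lesssim\|f^o-f\|_2^2+o(n^{-1}h_e^{-d}).$$

The constants here and in (A4) do not depend on $f$. This proves the first assertion.

**Step 4: the exceptional designs.** By (A2) and Jensen's inequality,

$$\|\hat f\|_2^2\lesssim\|H^{-1}\|^2K^dn^{-1}\sum_{i\le n}W_i.$$

In the $i$th term, condition first on subject $i$, which fixes $W_i$. Lemma 3 and the Cauchy–Schwarz inequality give

$$\mathbb E_i\{\|H^{-1}\|^2I(\Omega_n^c)\}\lesssim n^{4q+2}\lambda^{-2}e^{-cn/(2K^d)}.$$

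Together with (A5) and Lemma 3(a), this shows that

$$\mathbb E_0\{\|\hat f-f\|_2^2I(\Omega_n^c)\}\lesssim n^{4q+3}\lambda^{-2}e^{-cn/(2K^d)}.$$

Under Assumptions 3 and 4, the right side is $o(n^{-1})$. ∎

### A.5 | Proof of Theorems 1 and 2

Apply Proposition 1 with $f=\mu$ or $f=\sigma$. When $f^o=f$, this gives the stated rates on $\Omega_n$, and Assumption 4 removes the indicator. The bound in Lemma 3(a) is summable in $n$, so the Borel–Cantelli lemma shows that $\Omega_n$ almost surely occurs for all large $n$.

It remains to prove the limit in part (b). The function $f^o$ is bounded, because $\mathbb E\pi_1\gtrsim1$ and $|\mathbb E(\pi_1V_1)|\le\mathbb E\varrho_1\,\mathbb E|V_1|\lesssim1$. Choose polynomials $f_k\to f^o$ in $L_2$, and write $\|g\|_*=[\mathbb E_0\{\|g\|_2^2I(\Omega_n)\}]^{1/2}$. Proposition 1 applied to $f_k$ gives, almost surely for every $k$,

$$\limsup_n\|\hat f-f^o\|_*\le(1+\sqrt{c_0})\|f_k-f^o\|_2.$$

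Hence $\|\hat f-f^o\|_*\to0$. Since $\mathbb E_0I(\Omega_n)\to1$, the triangle inequality gives $\|\hat f-f\|_*\to\|f^o-f\|_2$ for $f=\mu$ or $f=\sigma$. Under Assumption 4, the second assertion of Proposition 1 again removes the indicator. ∎
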